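\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Slf}{S^{\mathrm{lf}}}

\title{The Price of Forbidding Timing Loops in Network Clock Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronization standards forbid timing loops, yet Mallada et al.\ observed that loops can improve the accuracy of their skewless protocol. We ask how much of this benefit is out of reach of the best topology without loops, when each clock may average several servers with nonnegative weights. Accuracy is measured by the variance of the steady-state offset caused by static, uncorrelated link asymmetries. On a complete network of $n$ clients with unit link variances, the least average variance is $2/(n+1)$ with loops, and we prove that it is asymptotic to $\frac{32}{9}3^{1/4}n^{-3/4}$ without them. When the clients are connected by sufficiently accurate links and the time source is noisy, the worst-case ratio of the two averages has order $\sqrt n$. On an arbitrary network with bidirectional links, an explicit loop-free topology keeps every client within a factor $n$ of its optimum, and this factor is sharp. Finally, if each machine may run $O(\log^2 n)$ virtual clocks, a loop-free topology among these clocks reduces the factor to $O(\log^2 n)$ on every such network.
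\end{abstract}

\section{Introduction}

A clock synchronization protocol must decide who listens to whom. In NTP and PTP this relation has no cycles: a client may not influence, even indirectly, a server from which it takes time. Mallada, Meng, Hack, Zhang and Tang~\cite{MMHZT} challenged this rule. They designed a protocol that steers clock rates using offset measurements alone, and proved that it converges in the presence of loops. They also showed experimentally that clients which listen to one another can track a noisy source much better than clients which do not.

That experiment compares a network with loops to a star. However, a loop-free topology need not be a tree. A client can average many servers, and those servers can be averages themselves. This raises a question that a comparison with trees cannot settle: \emph{how much accuracy is due to the loops, and how much is due merely to having several sources?}

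The two extreme cases are well understood. On a tree, the error variances add along the path to the leader. With unrestricted loops, the least variance of a linear unbiased estimate is the effective resistance to the leader, and local averaging attains it~\cite{KEES,GK,BH}. Between these extremes, Barooah, Hespanha and Swami~\cite{BHS} characterized the generally suboptimal estimate obtained on a given directed graph. Jiradilok and Mossel~\cite{JM} analyzed noisy averaging on given acyclic grids. In a combinatorial setting without noise, Bessy, Thomass\'e and Viennot~\cite{BTV} showed that every strongly connected digraph has an acyclic subgraph joining a constant fraction of all pairs. We are not aware of published bounds that compare the effective resistance with the optimum over all acyclic topologies and weights.

This paper gives such bounds for the steady-state offsets produced by static, uncorrelated link asymmetries, with nonnegative weights and bidirectional physical links. Loops turn out to give a polynomial advantage even on a complete network with identical links. There the average variance is of order $n^{-1}$ with loops and of order $n^{-3/4}$ without, and we find the exact leading constant. With a noisy source and accurate client links, the advantage can reach order $\sqrt n$ and no more. On any network, a single loop-free topology is within a factor $n$ of the optimum at every client. Most of this gap comes from each machine having only one clock: a polylogarithmic number of virtual clocks per machine makes the factor polylogarithmic.

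Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} treats individual clients of arbitrary networks, and Section~\ref{sec:average} treats the average error. Virtual clocks are the subject of Section~\ref{sec:virtual}. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Clock Steering and Link Asymmetry}\label{sec:model}

A \emph{network} is a connected undirected simple graph on a leader $0$ and clients $1,\dots,n$. When node $i$ measures its offset to a neighbor $j$, it obtains $x_j-x_i+w_{ij}$. The bias $w_{ij}=-w_{ji}$ models the difference between the two one-way delays. It is drawn once and stays fixed. The biases of distinct links are uncorrelated, with mean zero and variances $r_{ij}>0$.

\subsection{Steady-state offsets}

The leader keeps exact time. Client $i$, whose oscillator has rate $\omega_i$, runs the algorithm of~\cite{MMHZT}:
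\[
x_i^+=x_i+\tau\omega_i s_i,\qquad
s_i^+=s_i+\kappa_1D_i-\kappa_2y_i,\qquad
y_i^+=pD_i+(1-p)y_i,
\]
where $D_i=\sum_j\alpha_{ij}(x_j-x_i+w_{ij})$ and $\alpha_{ij}\ge0$. We say that $i$ \emph{polls} $j$ if $\alpha_{ij}>0$. A \emph{topology} is a choice of normalized weights $P_{ij}=\alpha_{ij}/\sum_l\alpha_{il}$ under which every client has a polling path to the leader.

In steady state $y_i=D_i$ and $(\kappa_1-\kappa_2)D_i=0$. As $\kappa_1\ne\kappa_2$, the offsets $e_i=x_i-x_0$ satisfy
\begin{equation}\label{eq:steady}
e_i=\sum_jP_{ij}(e_j+w_{ij}),\qquad e_0=0;
\end{equation}
compare \cite[Theorem 4]{MMHZT}. Every topology that we construct has either symmetric weights among clients or a triangular Laplacian. In both cases the relevant eigenvalues are real, so \cite[Theorem 2]{MMHZT} provides parameters for which the steady state is reached. Our performance measures are
\[
V_i=\E[e_i^2],\qquad S=\frac1n\sum_{i=1}^nV_i .
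\]

\begin{remark}
The offsets \eqref{eq:steady} are the part of the error that averaging over time cannot remove. The experiments in~\cite{MMHZT} measure the complementary part, the fluctuations around the mean. We make no claim about those fluctuations or about transients.
\end{remark}

\subsection{Topologies with and without loops}

By \eqref{eq:steady}, $e_i$ is the expected sum of the biases along a random walk from $i$ to the leader with transition matrix $P$. Regard link $ij$ as a resistor of resistance $r_{ij}$. Then $V_i$ is the energy of the net flow of this walk. By Thomson's principle, $V_i$ is at least the effective resistance $R_i$ between $i$ and $0$. The weights $\alpha_{ij}=1/r_{ij}$ give equality at all clients at once~\cite{KEES,BH}. Hence the best average with loops is
\[
S^*=\frac1n\sum_{i=1}^nR_i .
\]

A topology is \emph{loop-free} if its polling graph has no directed cycle. Let $G_{iu}$ be the probability that the walk from $i$ visits $u$, so $G_{ii}=1$. A loop-free topology uses each link in at most one direction, and therefore
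\begin{equation}\label{eq:V}
V_i=\sum_{u,v}r_{uv}\,(G_{iu}P_{uv})^2 .
\end{equation}
We write $\Slf$ for the infimum of $S$ over all loop-free topologies on the network.

\subsubsection*{Notation}
For a node set $K\ni0$, let $Z^K$ be the inverse of the Laplacian with conductances $1/r_{ij}$, after deleting the rows and columns in $K$. The \emph{network walk} steps from $i$ to $j$ with probability proportional to $1/r_{ij}$. We use the standard facts \cite[Ch.~2]{LP} that $Z^K_{jj}$ is the effective resistance between $j$ and $K$, and that
\begin{equation}\label{eq:hit}
Z^K_{ij}=Z^K_{jj}\,\Pr(\text{the network walk from $i$ visits $j$ before $K$}).
\end{equation}
We write $a\sim b$ if $a/b\to1$.

\section{Arbitrary Networks}\label{sec:general}

The electrical current from any one client to the leader has no cycles, so each client has a loop-free topology that is optimal for it. The difficulty is that different clients need different topologies. Our compromise is to inject current at all of them together and to let each node poll along the outgoing currents.

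\begin{lemma}[Polling Along a Current]\label{lem:current}
Let $K\ni0$, let $\mu\ge0$ be a vector on the nodes outside $K$, and put $\phi=Z^K\mu$, with $\phi=0$ on $K$. Define
\[
F_{uv}=\frac{(\phi_u-\phi_v)_+}{r_{uv}},\qquad g_u=\sum_vF_{uv},\qquad
P_{uv}=\frac{F_{uv}}{g_u}\quad\text{when }g_u>0 .
\]
These weights are loop-free. If $\mu_i>0$, the walk from $i$ ends in $K$, and its energy \eqref{eq:V} is at most $\phi_i/\mu_i$.
\end{lemma}

\begin{theorem}[Price for a Single Client]\label{th:general}
Let $\rho_i$ be the expected number of distinct clients that the network walk from $i$ visits before it reaches the leader, and let $\rho_0=0$. The weights $\alpha_{ij}=(\rho_i-\rho_j)_+/r_{ij}$ form a loop-free topology with
\[
V_i\le\rho_iR_i\le nR_i\qquad\text{for every client }i .
\]
Conversely, for every $n$ and $\varepsilon>0$ there is a network on which every loop-free topology has a client with $V_i\ge(n-\varepsilon)R_i$.
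\end{theorem}

Both statements are proved in Appendix~\ref{app:general}. The number $\rho_i$ plays the role of an NTP stratum, since each client polls exactly its neighbors of lower stratum. By \eqref{eq:hit}, all the strata can be computed with one matrix inversion.

\begin{remark}
Trees do not achieve this bound. Split the nodes into two equal halves, with nearly perfect links inside each half and a link of variance $1$ between every pair in opposite halves. A client in the half without the leader has $R_i$ of order $n^{-2}$, but any spanning tree gives it $V_i\ge1$.
\end{remark}

\section{Average Error}\label{sec:average}

The converse in Theorem~\ref{th:general} rests on one unlucky client, which must poll the leader alone. The average $S$ is less sensitive, because a few clients can accept large errors in order to serve the rest. We now determine how far this helps in two settings.

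\subsection{Complete networks}

Suppose that every pair of nodes is linked, as in a cluster attached to one switch. Links to the leader have variance $1$, and links between clients have variance $r$. The grounded Laplacian is $(1+n/r)I-\mathbf 1\mathbf 1^T/r$, which gives
\begin{equation}\label{eq:complete}
R_i=S^*=\frac{1+r}{n+r}.
\end{equation}

\begin{theorem}[Fourth-Root Law]\label{th:complete}
For every fixed $r>0$, as $n\to\infty$,
\[
\Slf\sim\frac{32}{9}\,3^{1/4}\sqrt r\;n^{-3/4}.
\]
In particular, with identical links $\Slf/S^*\sim\frac{16}{9}(3n)^{1/4}$.
\end{theorem}

The proof is in Appendix~\ref{app:complete}. The exponent has a simple explanation. To average out the biases of $m$ leader links, $m$ clients must poll the leader. Each of them suffers the bias of its own link, so it gives that link only a small weight. Small weights must be accumulated through many successive layers of clients, and every layer adds errors from the client links. These effects balance when $m$ is of order $n^{3/4}$.

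For $r=1$, the construction in the proof is as follows. Client $k\le(3n)^{3/4}$ gives weight about $\frac23k^{-1/3}$ to the leader. It spreads the remaining weight over about $3k^{2/3}$ predecessors, with linearly decreasing weights. All later clients only relay the result.

Deleting links or increasing their variances cannot decrease $\Slf$. Hence \emph{every} network whose link variances are at least $1$ has $\Slf\ge(4.67-o(1))\,n^{-3/4}$.

\subsection{A noisy time source}

We next consider the situation of Experiment~2 in~\cite{MMHZT}, where the links to the leader are much noisier than those between clients. The client graph may now be any connected graph. Let $c_i=1/r_{i0}$, with $c_i=0$ if the link is absent, and let $c=\sum_ic_i$.

\begin{theorem}[Square-Root Law]\label{th:source}
Suppose that the clients have a spanning tree in which every path has total variance at most $\Delta$. Then
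\[
\frac1c\le S^*\le\frac1c+\Delta,\qquad
\Slf\le\frac{8(\sqrt n+2)}{c}+\Delta .
\]
If the client graph is a star and all the $c_i$ are equal, then $\Slf\ge(2\sqrt n-3)/c$. Consequently, over all networks with $\Delta\le\sqrt n/c$, the supremum of $\Slf/S^*$ is $\Theta(\sqrt n)$.
\end{theorem}

The proof is in Appendix~\ref{app:source}. A subtree of $O(\sqrt n)$ clients collects time from the leader, and the other clients copy it. This pattern of collecting and then distributing resembles the bi-trees of~\cite{BTV}.

\begin{remark}
Let all $c_i=1$. In a loop-free topology, the $k$th client in a topological order depends on at most $k$ leader links. Thus $\Slf\ge H_n/n$, where $H_n=\sum_{k\le n}1/k$. Suppose the clients have a Hamiltonian path of total variance $\Delta$. Let its $k$th client give weight $1/k$ to the leader and the rest to its predecessor. This yields $S\le H_n/n+\Delta$. So as $\Delta\to0$, the loops in a ring of clients are worth exactly the factor $H_n$, while those in a star of clients are worth a factor of order $\sqrt n$.
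\end{remark}

\section{Unrolling Loops with Virtual Clocks}\label{sec:virtual}

In the lower bounds above, a machine uses one clock both to contribute its measurements and to report the time. Software clocks allow these tasks to be separated.

Let each client run several \emph{virtual clocks}, each following the algorithm of Section~\ref{sec:model}. A virtual clock at $i$ may poll any virtual clock at a neighbor $j$. Every such measurement has the same bias $w_{ij}$, so extra clocks bring no extra information. One clock at each client is its output, and $V_i$ now denotes the variance of that clock's offset. The topology is loop-free if the polling graph on the virtual clocks is acyclic. Messages may then cross a link in both directions, but no clock depends on itself.

By Theorem~\ref{th:general}, the loss is controlled by the number of clients that the network walk visits. We reduce this number by stopping the walk at a small set of landmarks. The use of nested random landmarks is borrowed from Thorup and Zwick~\cite{TZ}.

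\begin{lemma}[Landmarks]\label{lem:landmarks}
Let $B\ge2$ and $\lambda=2B(1+\ln2B)$. For disjoint node sets $K\ni0$ and $X$, there is a set $Y\subset X$ with $|Y|\le|X|/B$ and the following property. From each $i\in X\setminus Y$, the network walk visits in expectation at most $\lambda$ distinct nodes of $X$ before it reaches $K\cup Y$.
\end{lemma}

\begin{theorem}[Unrolling]\label{th:virtual}
Let $B\ge2$ and $q=\lfloor\log_Bn\rfloor+1$. Every network has a loop-free topology with at most $7q^2$ virtual clocks per client such that
\[
V_i\le18\,q^2B^2(1+\ln2B)\,R_i\qquad\text{for every client }i .
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:virtual}. Taking $B=2$ gives $O(\log^2n)$ clocks and a factor $O(\log^2n)$, however widely the link variances differ. For fixed $\varepsilon>0$, taking $B=\max(2,n^{\varepsilon/3})$ gives a factor $O(n^\varepsilon)$ with a number of clocks that does not depend on $n$. With one clock per client, the best factor is $n$.

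\section{Conclusion}\label{sec:conclusion}

For static link asymmetries and nonnegative weights, timing loops provide accuracy that no loop-free choice of servers can match. The gap in average variance has order $n^{1/4}$ on complete networks with identical links. Its worst case has order $\sqrt n$ when the source is noisy and the client links are accurate. The worst gap for an individual client is exactly $n$, and virtual clocks make it polylogarithmic.

We have not determined the worst ratio $\Slf/S^*$ over networks with arbitrary link variances. Theorems~\ref{th:general} and~\ref{th:source} place it between $2\sqrt n-3$ and $n$. We also do not know whether Theorem~\ref{th:virtual} is close to optimal, or how these laws change under jitter and wander.

\appendices

\section{Proof of Lemma \ref{lem:current} and Theorem \ref{th:general}}\label{app:general}

\begin{IEEEproof}[Proof of Lemma \ref{lem:current}]
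The potential $\phi$ is nonnegative and strictly decreases along every poll, so there are no loops. For $u\notin K$, Kirchhoff's law gives
\[
g_u=\mu_u+\sum_vF_{vu}=\mu_u+\sum_vg_vP_{vu}.
\]
Hence $g_u>0$ at every node outside $K$ that has positive supply or is polled. A walk from a node with positive supply can therefore stop only in $K$.

The displayed system is triangular, with solution $g_u=\sum_i\mu_iG_{iu}$. In particular $G_{iu}P_{uv}\le F_{uv}/\mu_i$. It follows that
\[
\sum_{u,v}r_{uv}(G_{iu}P_{uv})^2
\le\frac1{\mu_i}\sum_{u,v}G_{iu}P_{uv}\,(\phi_u-\phi_v)
=\frac{\phi_i}{\mu_i},
\]
because the last sum is the expected total drop of $\phi$ along the walk.
\end{IEEEproof}

We record one special case. For a set $X$ disjoint from $K$, take $\mu_j=1/Z^K_{jj}$ on $X$ and $\mu_j=0$ elsewhere. By \eqref{eq:hit}, the energy from $i\in X$ is then at most
\begin{equation}\label{eq:range}
Z^K_{ii}\cdot\E\bigl[\text{number of distinct nodes of $X$ that the network walk from $i$ visits before $K$}\bigr].
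\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:general}]
Use \eqref{eq:range} with $K=\{0\}$ and with $X$ the set of all clients. Then $\phi=\rho$, which gives the stated weights and the upper bound.

For the converse, take the complete network of \eqref{eq:complete}. In any loop-free topology some client polls only the leader, and so has $V_i=1$. Its ratio $V_i/R_i=(n+r)/(1+r)$ tends to $n$ as $r\to0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:complete}}\label{app:complete}

Number the clients so that $P_{kj}>0$ only if $j<k$. By \eqref{eq:V}, the total error $T=nS$ is
\begin{equation}\label{eq:T}
T=\sum_{k=1}^nM_kd_k,\qquad
M_k=\sum_{i=1}^nG_{ik}^2,\qquad
d_k=P_{k0}^2+r\sum_{j\ge1}P_{kj}^2 .
\end{equation}
Put $A=\frac{16}{9}(3n)^{1/4}$. We must show that $\inf T\sim2\sqrt r\,A$.

\subsection{Lower bound}

Fix an integer $N\ge1$. In this subsection, all error terms refer to $n\to\infty$ with $r$ and $N$ fixed, and they are uniform over topologies. We may assume $T\le2\sqrt r\,A$.

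\emph{Step 1: a length for each client.}
Start the walk at a uniformly chosen client. It visits $k$ with probability $g_k=\frac1n\sum_iG_{ik}$, and it steps from $k$ to $j$ with probability $F_{kj}=g_kP_{kj}$. Define
\[
u_k=g_k^2/M_k>0,\qquad \hat g_k=\min(g_k,2n^{-1/2}).
\]
The Cauchy--Schwarz inequality gives $M_k\ge ng_k^2$, so $u_k\le1/n$. Applying it again with the term $G_{kk}=1$ set apart gives
\[
M_k\ge1+\frac{(ng_k-1)^2}{n}\ge1+ng_k^2-2g_k\ge(1-n^{-1/2})(1+ng_k^2).
\]
Also $1+ng_k^2\ge\frac43(3ng_k^2)^{1/4}$, by the inequality of means applied to $\frac13,\frac13,\frac13,ng_k^2$. We conclude that
\begin{equation}\label{eq:u}
\tfrac43\,\hat g_k^{3/2}\ge(1-n^{-1/2})\,A\,u_k .
\end{equation}
Indeed, if $\hat g_k=g_k$, this follows from the last two inequalities. Otherwise it follows from $u_k\le1/n$ and $\frac43\,2^{3/2}>\frac{16}{9}\,3^{1/4}$.

\emph{Step 2: the flow on a line.}
Let $z_0=0$ and $z_k=u_1+\dots+u_k$. For $0\le j\le n$, let $\psi_j$ be the function equal to $F_{kj}/u_k$ on $(z_{k-1},z_k]$ for each $k$, and to zero outside $(0,z_n]$. It vanishes to the left of $z_j$. We have
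\[
T=\int\psi_0^2+r\sum_{j\ge1}\int\psi_j^2,\qquad
\int\psi_0=1,\qquad
\int\psi_j=g_j-\frac1n\quad(j\ge1).
\]
Put $Q(z)=\int_0^z\psi_0$. A walk that enters $\{1,\dots,k-1\}$ must step to the leader from that set. Hence, for $z\in(z_{k-1},z_k]$,
\begin{equation}\label{eq:flux}
\sum_{j\ge1:\;z_j<z}\;\int_z^\infty\psi_j
\;\le\sum_{1\le j<k\le k'}F_{k'j}\;\le\; Q(z_{k-1})\;\le\; Q(z).
\end{equation}

Choose $0=\zeta_0<\dots<\zeta_N\le z_n$ with $Q(\zeta_l)=l/N$, and let $U_l=\zeta_l-\zeta_{l-1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:leadercost}
\int_{\zeta_{l-1}}^{\zeta_l}\psi_0^2\ge\frac1{N^2U_l}.
\end{equation}
Our assumption on $T$ therefore implies $U_l=\Omega(n^{-1/4})$.

Let $\delta=n^{-1/3}$ and $J_l=\{j\ge1:\zeta_{l-1}<z_j\le\zeta_l-\delta\}$. Since every $u_j\le1/n$,
\begin{equation}\label{eq:J}
\sum_{j\in J_l}u_j\ge U_l-\delta-\frac1n=(1-o(1))\,U_l .
\end{equation}
Define $m_j=\int\min(z-z_j,\delta)\,\psi_j(z)\,dz$. Equivalently, $m_j$ is the integral of $\int_z^\infty\psi_j$ over $z\in(z_j,z_j+\delta]$. Integrating \eqref{eq:flux} over $(\zeta_{l-1},\zeta_l]$ thus gives
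\begin{equation}\label{eq:moment}
\sum_{j\in J_l}m_j\le\frac{l\,U_l}{N}.
\end{equation}

\emph{Step 3: the cost of the client links.}
For $s>0$, $0\le b\le\delta$ and $t,\psi\ge0$, completing the square gives
\[
\psi^2+2s\min(t,\delta)\,\psi\ge2sb\,\psi-s^2(b-t)_+^2 .
\]
Choose $s$ so that $\sqrt{2s}=AN/(2l)$. For $j\in J_l$, take $b=\sqrt{2\hat g_j/s}$. Then $b=O(n^{-1/2})$, so $b\le\delta$ for large $n$, and $sb=O(1)$. Integrate the inequality with $t=z-z_j$ and $\psi=\psi_j(z)$:
\[
\int\psi_j^2+2s\,m_j
\ge2sb\Bigl(\hat g_j-\frac1n\Bigr)-\frac{s^2b^3}{3}
=\frac43\sqrt{2s}\;\hat g_j^{3/2}-O(1/n).
\]
Now sum over $j\in J_l$ and use \eqref{eq:u}, \eqref{eq:J} and \eqref{eq:moment}:
\[
\sum_{j\in J_l}\int\psi_j^2
\ge(1-o(1))\sqrt{2s}\,AU_l-\frac{2s\,l\,U_l}{N}-O(1)
=(1-o(1))\frac{A^2NU_l}{4l}.
\]
The last step uses $A^2U_l\to\infty$.

The sets $J_l$ are disjoint. Adding \eqref{eq:leadercost} and applying the inequality of means, we obtain
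\[
T\ge(1-o(1))\sum_{l=1}^N\Bigl(\frac1{N^2U_l}+\frac{rA^2NU_l}{4l}\Bigr)
\ge(1-o(1))\sqrt r\,A\sum_{l=1}^N\frac1{\sqrt{Nl}} .
\]
The last sum tends to $2$ as $N\to\infty$. This proves the lower bound.

\subsection{Upper bound}

\emph{Step 1: an infinite sequence of weights.}
Let $\theta(t)=(1-t)_+^2$ and $\ell_j=3r^{1/3}j^{2/3}$. For $k>j\ge1$, set
\[
P_{kj}=\theta\Bigl(\frac{k-j-1}{\ell_j}\Bigr)-\theta\Bigl(\frac{k-j}{\ell_j}\Bigr)\ge0,
\qquad
P_{k0}=1-\sum_{j=1}^{k-1}P_{kj}.
\]
Then $P_{10}=1$. For $k\ge2$, rearranging the sum gives
\[
P_{k0}=\sum_{h=1}^{k-1}\Bigl[\theta\Bigl(\frac h{\ell_{k-h}}\Bigr)-\theta\Bigl(\frac h{\ell_{k-h-1}}\Bigr)\Bigr],
\]
where $\theta(h/\ell_0)$ is read as $0$. Each term is nonnegative because $\ell_j$ increases, so these are valid weights.

Only the indices $j\ge k-1-\ell_k$ contribute to row $k$. Uniformly over them, $\ell_j\sim\ell_k$ and $\ell_j-\ell_{j-1}\sim2r^{1/3}k^{-1/3}$ as $k\to\infty$. The mean value theorem and Riemann sums therefore give
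\begin{align*}
P_{k0}&\sim2r^{1/3}k^{-1/3}\int_0^12t(1-t)\,dt=\tfrac23\,r^{1/3}k^{-1/3},\\
\sum_{j\ge1}P_{kj}^2&\sim\frac1{\ell_k}\int_0^14(1-t)^2\,dt=\frac4{3\ell_k}.
\end{align*}
Consequently
\begin{equation}\label{eq:asymp}
d_k\sim\tfrac89\,r^{2/3}k^{-2/3},\qquad
W_l:=\sum_{k\le l}P_{k0}\sim r^{1/3}l^{2/3}=\ell_l/3 .
\end{equation}

\emph{Step 2: visiting probabilities.}
For $1\le j\le l$, put
\[
\pi^l_j=\frac1{W_l}\,\theta\Bigl(\frac{l-j}{\ell_j}\Bigr)
=\frac1{W_l}\Bigl(1-\sum_{j<k\le l}P_{kj}\Bigr).
\]
The second expression shows that $\pi^l$ is a probability distribution. It also shows that the constant $1/W_l$ solves the triangular system $g_j=\pi^l_j+\sum_{j<k\le l}g_kP_{kj}$. Hence a walk started from $\pi^l$ visits each of $1,\dots,l$ with probability exactly $1/W_l$.

For large $i$, the client weights $P_{ij}$ are $O(1/\ell_i)$ and are supported on $[i-1-\ell_i,\,i-1]$. Consider the three values $l=i-1-t\lfloor\ell_i/2\rfloor$ with $t=0,1,2$. For each of them, $\pi^l_j=\Omega(1/\ell_i)$ on $[l-\ell_i/2,\,l]$, and these three intervals cover the support. So the client weights in row $i$ are bounded by a constant times the sum of the three distributions. This proves
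\begin{equation}\label{eq:Gbound}
G_{ik}=O(i^{-2/3})\qquad\text{uniformly over }1\le k<i .
\end{equation}

\emph{Step 3: the topology.}
Use the above weights for the first $m=\lfloor(3n)^{3/4}/\sqrt r\rfloor$ clients. By \eqref{eq:asymp}, $W_m\sim\sqrt{3n}$. Divide the other clients into layers of sizes $\lceil\sqrt n\rceil\,2^t$ for $t=0,1,\dots$, where the last layer may be incomplete. Clients in layer $0$ poll with the weights $\pi^m$. Clients in each later layer poll the previous layer with equal weights.

A client $k$ in layer $t$ has $d_k=O(2^{-t}n^{-1/2})$. For $t=0$ this holds because $\sum_j(\pi^m_j)^2\le1/W_m$. The client also has $M_k\le2$, since each client in a later layer visits it with probability at most $n^{-1/2}$. Each layer thus contributes $O(1)$ to \eqref{eq:T}, and all the layers together contribute $O(\log n)$.

For $k\le m$, Step 2 and \eqref{eq:Gbound} give
\[
M_k=1+\frac{n-m}{W_m^2}+\sum_{k<i\le m}G_{ik}^2=\frac43+o(1)+O(k^{-1/3}).
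\]
Using \eqref{eq:asymp}, we conclude that
\[
T=\Bigl(\frac43+o(1)\Bigr)\frac83\,r^{2/3}m^{1/3}+O(\log n)
\sim\frac{32}{9}\sqrt r\,(3n)^{1/4}=2\sqrt r\,A .
\]
This matches the lower bound and proves Theorem~\ref{th:complete}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:source}}\label{app:source}

\begin{IEEEproof}
We first bound $S^*$. Shorting all the clients together shows that $R_i\ge1/c$. For the other direction, send a fraction $c_j/c$ of a unit flow from $i$ along the tree to $j$ and then to the leader. The energy on the leader links is $1/c$. The energy on the tree is at most $\Delta$, as it is for any mixture of tree paths, because a link carrying flow $f\le1$ has $f^2\le f$. Thus $R_i\le1/c+\Delta$.

\emph{Upper bound on $\Slf$.}
Assume $n\ge2$, the other case being trivial, and let $k=\lceil\sqrt n\rceil$. We partition the edges of the tree into connected pieces, in the manner of~\cite{Fred}. Root the tree and take a lowest node with at least $k$ edges below it. Each branch at this node has at most $k$ edges. Remove whole branches until between $k$ and $2k-1$ edges have been removed, and call these edges a piece. Repeat while possible. Any remaining edges form one more piece.

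Let $h$ be the number of pieces, so that $h-1\le(n-1)/k$. Identify each piece with its node set $X$. Then $|X|\le2k$ and $\sum_X|X|=n+h-1$. Let $b_X$ be the number of nodes of $X$ that also lie in another piece. A node lying in $t\ge2$ pieces satisfies $t\le2(t-1)$, so $\sum_Xb_X\le2(h-1)$. Therefore
\[
\sum_X\bigl(|X|+\sqrt{nb_X}\bigr)^2
\le2\sum_X|X|^2+2n\sum_Xb_X
\le4n(k+1)+\frac{4n^2}{k}\le8n(\sqrt n+2).
\]
Write $c(X)=\sum_{v\in X}c_v$. Since $\sum_Xc(X)\ge c$, some piece has $c(X)>0$ and
\begin{equation}\label{eq:piece}
\frac{\bigl(|X|+\sqrt{nb_X}\bigr)^2}{c(X)}\le\frac{8n(\sqrt n+2)}{c}.
\end{equation}

Let each client outside this piece poll its tree neighbor in the direction of $X$. For $v\in X$, let $n_v$ be the number of clients, including $v$, whose first node in $X$ is $v$. We have $n_v=1$ except at the $b_X$ shared nodes, so $\sum_{v\in X}\sqrt{n_v}\le|X|+\sqrt{nb_X}$.

To choose the weights inside $X$, form an auxiliary network from the piece and its leader links. Keep the true variances on the leader links, and give each tree edge a variance $\eta>0$. By the first paragraph and \eqref{eq:hit}, all entries of its matrix $Z^{\{0\}}$ are at most $1/c(X)+n\eta$. Apply Lemma~\ref{lem:current} to this network with $\mu_v=\sqrt{n_v}$. The resulting topology on all clients is loop-free. The leader links contribute to $\sum_iV_i$ at most
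\[
\sum_{v\in X}n_v\frac{\phi_v}{\mu_v}
\le\Bigl(\frac1{c(X)}+n\eta\Bigr)\Bigl(\sum_{v\in X}\sqrt{n_v}\Bigr)^2 .
\]
The tree edges, with their true variances, contribute at most $\Delta$ per client. Letting $\eta\to0$ and using \eqref{eq:piece} proves the bound.

\emph{The star.}
Scale the variances so that $c_i=1$ and $c=n$. A client whose walk can use only $j$ leader links has $V_i\ge1/j$, by Cauchy--Schwarz. Suppose that the center polls $j$ leaves. These leaves can poll only the leader, so each has $V_i\ge1$. Every other client can use at most $j+2$ leader links. Hence
\[
\sum_iV_i\ge j+\frac{n-j}{j+2}=(j+2)+\frac{n+2}{j+2}-3\ge2\sqrt n-3 .
\]
Letting $\Delta\to0$ in this example gives the lower bound on the supremum. The upper bound on the supremum follows from $S^*\ge1/c$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:landmarks} and Theorem \ref{th:virtual}}\label{app:virtual}

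\begin{IEEEproof}[Proof of Lemma \ref{lem:landmarks}]
Put each node of $X$ in a set $Y'$ independently with probability $\beta=1/(2B)$. Let $N_i$ be the number of distinct nodes of $X$ that the network walk from $i$ visits before $K\cup Y'$. Given the walk, the event $N_i>t$ requires its first $\lfloor t\rfloor+1$ distinct nodes of $X$ to lie outside $Y'$. Thus $\Pr(N_i>t)\le e^{-\beta t}$ for $t\ge0$.

Let $\bar N_i=\E[N_i\mid Y']$ and $t=\beta^{-1}\ln(1/\beta)$. By Jensen's inequality,
\[
\E(\bar N_i-t)_+\le\E(N_i-t)_+\le e^{-\beta t}/\beta=1 .
\]
Since $\lambda=t+1/\beta$, Markov's inequality gives $\Pr(\bar N_i>\lambda)\le\beta$. The set $Y=Y'\cup\{i\in X:\bar N_i>\lambda\}$ therefore has expected size at most $2\beta|X|=|X|/B$. Fix an outcome of at most this size. Stopping the walk at $Y$ instead of $Y'$ can only reduce the number of nodes visited.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:virtual}]
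Give each client a \emph{base clock}, and connect these clocks as in Theorem~\ref{th:general}. The base clock at $v$ has variance at most $nR_v$.

For an integer $a$, let \emph{class} $a$ consist of the clients with $B^{a-1}<R_i\le B^a$. We build separate clocks for each nonempty class.

\emph{Step 1: a subnetwork for the class.}
Delete the links of variance greater than $2n^2B^a$, and let $\mathcal G_a$ be the component of the leader in what remains. Consider the unit current from a client $i$ of class $a$ in the full network. Its potentials lie in $[0,R_i]$, so each deleted link carries less than $1/(2n^2)$. There are at most $n^2$ links. In a path decomposition of the current, the paths that avoid all deleted links therefore carry at least $1/2$. Rescaling these paths to a unit flow shows that $i$ lies in $\mathcal G_a$, with effective resistance at most $4B^a$ to the leader there.

Let $K_a$ consist of the leader and the nodes $v$ of $\mathcal G_a$ with $R_v\le B^a/n$. The base clocks in $K_a$ have variance at most $B^a$. Clients of class $a$ that lie in $K_a$ use their base clock as output. Let $X_0$ be the rest of the class.

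\emph{Step 2: layers of clocks.}
Apply Lemma~\ref{lem:landmarks} repeatedly in $\mathcal G_a$, with $K=K_a$. This gives sets $X_0\supset X_1\supset\dots\supset X_q$ with $|X_{j+1}|\le|X_j|/B$. Since $B^q>n$, the last set is empty.

For $0\le j<q$, form \emph{layer} $j$ from the weights behind \eqref{eq:range}, applied in $\mathcal G_a$ with
\[
K=K_a\cup X_{j+1},\qquad X=X_j\setminus X_{j+1}.
\]
Each node with positive outgoing current receives one clock in this layer. For a client in $X_j\setminus X_{j+1}$, that clock is its output. Polls are addressed as follows:
\begin{itemize}
\item a poll of a node in $X_{j+1}$ goes to that node's output clock, which lies in a later layer;
\item a poll of a node in $K_a$ goes to its base clock, or to the leader;
\item every other poll stays in layer $j$.
\end{itemize}
Each layer is acyclic, and a poll that leaves a layer can never lead back to it. The whole topology is thus loop-free.

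\emph{Step 3: the error.}
The offset of an output clock in layer $j$ is the sum of two terms. The first is the expected sum of the biases along the walk until it leaves the layer. By \eqref{eq:range}, Lemma~\ref{lem:landmarks} and Step 1, its variance is at most $4\lambda B^a$. The second is a convex combination of the offsets of later output clocks, of base clocks in $K_a$, and of the leader.

The triangle inequality for standard deviations holds whatever the correlations between these terms. Downward induction on $j$ therefore gives, for every client $i$ of class $a$,
\[
\sqrt{V_i}\le\bigl(2q\sqrt\lambda+1\bigr)B^{a/2}\le3q\sqrt{\lambda BR_i}.
\]
Squaring and substituting $\lambda=2B(1+\ln2B)$ gives the stated bound.

\emph{Step 4: the number of clocks.}
A node $v$ receives clocks for class $a$ only if it lies in $\mathcal G_a\setminus K_a$. It is then joined to the leader by at most $n$ links, each of variance at most $2n^2B^a$. Hence
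\[
B^a/n<R_v\le2n^3B^a .
\]
At most $\log_B(2n^4)+1\le4q+2$ integers $a$ satisfy this condition. So $v$ runs at most $1+q(4q+2)\le7q^2$ clocks.
\end{IEEEproof}

\end{document}
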